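# A Rearrangement Proof of the Subsequential Convergence of Some Possibilistic Clustering Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the convergence theorem of Zhou, Cao and Yang for possibilistic clustering. For a fuzzifier $m>1$, fixed positive scale parameters and any feasible initialization, the iterative sequence is bounded, and each of its limit points is a local minimizer or a saddle point of the objective function. The proof uses no descent function and no general convergence theorem. It expands one square and applies the rearrangement inequality, which is available because memberships decrease with distance. The same argument covers three other algorithms, including that of Yang and Wu when the data points are not all equal.

**Keywords:** Fuzzy clustering, possibilistic clustering, convergence, rearrangement inequality

## 1 Introduction

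Possibilistic clustering, due to Krishnapuram and Keller [8], describes a data set $X=\{\boldsymbol x_1,\dots,\boldsymbol x_n\}\subset\Re^p$ by $c$ centers $\boldsymbol A=(\boldsymbol a_1,\dots,\boldsymbol a_c)$ and a matrix $\boldsymbol\mu=(\mu_{ij})$, where $\mu_{ij}$ measures how typical $\boldsymbol x_j$ is of cluster $i$. Let $U_X$ be the set of matrices in $[0,1]^{c\times n}$ with no zero row and no zero column, and write $t_{ij}=\|\boldsymbol x_j-\boldsymbol a_i\|^2$ for the squared Euclidean distances. The possibilistic clustering algorithm (PCA) of [8], called PCA93, has the objective function

$$J_{PCA93}(\boldsymbol\mu,\boldsymbol A)=\sum_{i=1}^c\sum_{j=1}^n\big[\mu_{ij}^m t_{ij}+\eta_i(1-\mu_{ij})^m\big],\qquad \boldsymbol\mu\in U_X. \tag{1}$$

Throughout the paper, the fuzzifier $m>1$ and the scale parameters $\eta_i>0$ are fixed. The algorithm alternates between the updates

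$$\boldsymbol a_i=\frac{\sum_{j}\mu_{ij}^q\,\boldsymbol x_j}{\sum_{j}\mu_{ij}^q} \tag{2}$$

and

$$\mu_{ij}=f_i(t_{ij}), \tag{3}$$

where $q=m$ and

$$f_i(t)=\frac{1}{1+(t/\eta_i)^{1/(m-1)}}. \tag{4}$$

Three later algorithms also use (2) and (3), with the following choices.

**(PCA96, Krishnapuram and Keller [9])** Here $0<\mu_{ij}\le1$, $q=1$, and

$$J_{PCA96}=\sum_{i,j}\big[\mu_{ij}t_{ij}+\eta_i(\mu_{ij}\ln\mu_{ij}-\mu_{ij})\big],\qquad f_i(t)=e^{-t/\eta_i}. \tag{5}$$

**(PCA03, Höppner and Klawonn [6])** Here $\boldsymbol\mu\in U_X$, $q=m$, and

$$J_{PCA03}=\sum_{i,j}\big[\mu_{ij}^m t_{ij}+\eta_i(\mu_{ij}^m-m\mu_{ij})\big],\qquad f_i(t)=(1+t/\eta_i)^{-1/(m-1)}. \tag{6}$$

**(PCA06, Yang and Wu [12])** Here $0<\mu_{ij}\le1$, $q=m$, and

$$J_{PCA06}=\sum_{i,j}\big[\mu_{ij}^m t_{ij}+\gamma(\mu_{ij}^m\ln\mu_{ij}^m-\mu_{ij}^m)\big],\qquad f_i(t)=e^{-t/(m\gamma)}, \tag{7}$$

where $\gamma=\sum_j\|\boldsymbol x_j-\overline{\boldsymbol x}\|^2/(nm^2\sqrt c)$ and $\overline{\boldsymbol x}$ is the mean of the data. For PCA06 we assume that the data points are not all equal, so that $\gamma>0$.

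Zhou, Cao and Yang [14] proved that the limit points of PCA93, PCA96 and PCA03 are local minimizers or saddle points, and left PCA06 open. Following Bezdek's treatment of fuzzy $c$-means [1], they verified the descent, continuity and compactness hypotheses of Zangwill's theorem [13]. Höppner and Klawonn [6] had analyzed PCA03 through a reformulated objective function. Koutroumbas, Xenaki and Rontogiannis [7] later gave a descent analysis of PCA96 and a sparse variant.

Two shorter routes are available in neighboring fields. One is the convergence argument for two-block alternating minimization, as in Grippo and Sciandrone [4]. The other regards each center as a mean shift iterate [2] and uses the ascent inequality of Comaniciu and Meer [3]. All of these proofs follow the values of a function that changes monotonically along the iteration.

In this paper we prove the theorem of [14], with its full hypotheses and conclusion, without such a function. We add up the changes in the squared distance from a center to one data point over all iterations, and bound the total by rearrangement. The rearrangement inequality is classical [5, Theorem 368], and the expansion of the square is the one used in [3]. The contribution is their combination, which we have not seen used for this purpose. As in [14], the conclusion concerns limit points. For convergence of entire mean shift sequences under Łojasiewicz-type assumptions, see [11].

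Section 2 states the problem and compares the proof with the earlier ones. Section 3 contains the complete proof for PCA93. Section 4 treats the other three algorithms, and Section 5 summarizes the argument.

## 2 Convergence of the PCAs

### 2.1 Problem description

Write (2) as $\boldsymbol A=G(\boldsymbol\mu)$ and (3) as $\boldsymbol\mu=F(\boldsymbol A)$. From a feasible point $z^{(0)}=(\boldsymbol\mu^{(0)},\boldsymbol A^{(0)})$, a PCA generates $z^{(l)}=(\boldsymbol\mu^{(l)},\boldsymbol A^{(l)})$ by

$$\boldsymbol A^{(l+1)}=G(\boldsymbol\mu^{(l)}),\qquad \boldsymbol\mu^{(l+1)}=F(\boldsymbol A^{(l+1)}),\qquad l=0,1,\dots \tag{8}$$

The formulas (4)–(7) all have the following property.

**(M)** Each $f_i:[0,\infty)\to(0,1]$ is continuous and nonincreasing.

Hence $F(\boldsymbol A)$ is always feasible, and (8) is well defined. The sequence *terminates* if it is eventually constant.

A feasible point is *stationary* if all partial derivatives of the objective function vanish there, taken one-sidedly at the boundary. A *saddle point* is a stationary point that is neither a local minimizer nor a local maximizer.

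### 2.2 Proof strategy

Each of the four objective functions satisfies

$$\nabla_{\boldsymbol a_i}J=2\boldsymbol g_i,\qquad\text{where}\quad \boldsymbol g_i(\boldsymbol\mu,\boldsymbol A)=\sum_{j=1}^n\mu_{ij}^q(\boldsymbol a_i-\boldsymbol x_j). \tag{9}$$

The update (3) is designed to make the derivatives in $\boldsymbol\mu$ vanish. The substance of the theorem is therefore that the residuals $\boldsymbol g_i$ vanish in the limit.

To obtain this, the two-block argument shows that each update minimizes $J$ over its block, deduces that $J(z^{(l)})$ decreases, and passes to the limit in the minimizing inequalities. The mean shift argument constructs a potential from the weights and bounds it by its tangents. We replace these steps by one inequality for finite sequences of real numbers. The objective function is then needed only to interpret the limit. The two-block argument is also short, so the saving over it is in ingredients more than in lines: we need neither the optimality of the membership update nor any comparison of objective values along the sequence.

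## 3 Convergence of PCA93

### 3.1 Rearrangement inequality

**Lemma 1** *If $w:[0,\infty)\to[0,1]$ is nonincreasing and $t_1,\dots,t_{L+1}\ge0$, where $L\ge1$, then*

$$\sum_{l=1}^L w(t_l)(t_l-t_{l+1})\le t_1. \tag{10}$$

**Proof:** Replace $t_{L+1}$ by $t_1$, so that the numbers form a cycle, and call the resulting sum $C$. The original sum equals $C+w(t_L)(t_1-t_{L+1})\le C+t_1$, so it suffices to show that $C\le0$.

Delete from the cycle a largest term $t$, with predecessor $r$ and successor $s$. The summands $w(r)(r-t)+w(t)(t-s)$ become $w(r)(r-s)$, so the sum grows by $(w(r)-w(t))(t-s)\ge0$. Repeated deletion leaves a cycle of one term, whose sum is $0$. □

### 3.2 Residual estimate

**Lemma 2** *Under (M), the sequence (8) satisfies $\boldsymbol g_i(z^{(l)})\to\boldsymbol 0$ for every $i$.*

**Proof:** Fix $i$ and let $w=f_i^q$. For $l\ge1$ put

$$t_j^{(l)}=\|\boldsymbol x_j-\boldsymbol a_i^{(l)}\|^2,\qquad W_l=\sum_j w(t_j^{(l)})\in(0,n],\qquad \boldsymbol g^{(l)}=\boldsymbol g_i(z^{(l)}).$$

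Since $(\mu_{ij}^{(l)})^q=w(t_j^{(l)})$, the update (2) reads $\boldsymbol a_i^{(l+1)}=\boldsymbol a_i^{(l)}-\boldsymbol g^{(l)}/W_l$. Expanding the square $t_j^{(l+1)}$ gives

$$\sum_j w(t_j^{(l)})\big(t_j^{(l)}-t_j^{(l+1)}\big)=\sum_j w(t_j^{(l)})\left(\frac{2\langle \boldsymbol a_i^{(l)}-\boldsymbol x_j,\ \boldsymbol g^{(l)}\rangle}{W_l}-\frac{\|\boldsymbol g^{(l)}\|^2}{W_l^2}\right)=\frac{\|\boldsymbol g^{(l)}\|^2}{W_l}.$$

Sum over $l=1,\dots,L$ and apply Lemma 1 to each $j$ separately. As $W_l\le n$, we obtain

$$\sum_{l=1}^L\|\boldsymbol g^{(l)}\|^2\le n\sum_j t_j^{(1)}. \tag{11}$$

The right side does not depend on $L$, so $\boldsymbol g^{(l)}\to\boldsymbol 0$. □

### 3.3 Convergence theorem for PCA93

The following is Theorem 2 of [14].

**Theorem 1** *(Convergence Theorem for PCA93) Let $m>1$ and $\eta_1,\dots,\eta_c>0$ be fixed. For every $z^{(0)}\in U_X\times\Re^{cp}$, the sequence generated by PCA93 is bounded. The limit of each convergent subsequence lies in $U_X\times\Re^{cp}$ and is a local minimizer or a saddle point of $J_{PCA93}$. In particular, if the sequence terminates, it does so at such a point.*

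**Proof:** Write $J=J_{PCA93}$. The sequence is bounded because the memberships lie in $[0,1]$ and, for $l\ge1$, the centers are weighted means of the data.

Let $z^*=(\boldsymbol\mu^*,\boldsymbol A^*)$ be the limit of a subsequence. By continuity, $\boldsymbol\mu^*=F(\boldsymbol A^*)\in U_X$. The derivative

$$\frac{\partial J}{\partial\mu_{ij}}=m\big[\mu_{ij}^{m-1}t_{ij}-\eta_i(1-\mu_{ij})^{m-1}\big] \tag{12}$$

vanishes when $\mu_{ij}=f_i(t_{ij})$, by (4), and hence vanishes at $z^*$. By (9) and Lemma 2, $\nabla_{\boldsymbol a_i}J(z^*)=\boldsymbol 0$ as well. Thus $z^*$ is stationary. It is not a local maximizer, because $J(\boldsymbol\mu^*,\cdot)$ is a strictly convex quadratic. □

The proof in [14] places the limit points in a solution set of strict blockwise minimizers. This also follows at once.

**Corollary 1** *In Theorem 1, each limit point satisfies $J(z^*)<J(\boldsymbol\mu^*,\boldsymbol A)$ for all $\boldsymbol A\ne\boldsymbol A^*$, and $J(z^*)<J(\boldsymbol\mu,\boldsymbol A^*)$ for all feasible $\boldsymbol\mu\ne\boldsymbol\mu^*$.*

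**Proof:** The strictly convex function $J(\boldsymbol\mu^*,\cdot)$ is stationary at $\boldsymbol A^*$. The function $J(\cdot,\boldsymbol A^*)$ is a sum of functions of the single variables $\mu_{ij}$, and by (12) the derivative of each is negative below $\mu_{ij}^*$ and positive above it. □

## 4 Extensions to PCA96, PCA03 and PCA06

Lemma 2 assumes only (M), so it applies unchanged. For PCA96 and PCA03, the next statement recovers Theorems 3 and 4 of [14].

**Theorem 2** *(Convergence Theorem for PCA96, PCA03 and PCA06) Let $m>1$ and $\eta_1,\dots,\eta_c>0$ be fixed, and for PCA06 suppose that the data points are not all equal. From every feasible starting point, each of the three algorithms generates a bounded sequence. Every limit point is feasible, is a local minimizer or a saddle point of the corresponding objective function, and satisfies the inequalities of Corollary 1.*

**Proof:** In the proofs of Theorem 1 and Corollary 1, only (12) has to be replaced. The derivatives with respect to $\mu_{ij}$ for PCA96, PCA03 and PCA06 are, respectively,

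$$t_{ij}+\eta_i\ln\mu_{ij},\qquad m\big[\mu_{ij}^{m-1}(t_{ij}+\eta_i)-\eta_i\big],\qquad m\mu_{ij}^{m-1}\big(t_{ij}+m\gamma\ln\mu_{ij}\big).$$

For $\mu_{ij}>0$, each is negative below $f_i(t_{ij})$, zero at that value, and positive above it. The limit $\boldsymbol\mu^*=F(\boldsymbol A^*)$ has positive entries, so it is feasible and these formulas are valid there. □

The lack of convexity in $\boldsymbol\mu$, which excluded PCA06 in [14], plays no role here. That case can also be reduced to PCA96 by the substitution $\nu_{ij}=\mu_{ij}^m$, with all $\eta_i=\gamma$.

## 5 Conclusion

With fixed parameters and membership functions satisfying (M), the proof consists of three steps.

**S1. (Expansion of a Square)** The squared residual at one iteration is at most $n$ times the weighted sum of the decreases in squared distance to the data points.

**S2. (Rearrangement)** For each data point, these weighted decreases over iterations $1,\dots,L$ add up to at most its squared distance at the first iteration.

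**S3. (Passage to the Limit)** The residuals therefore tend to zero, and the update equations make every limit point stationary.

Steps S1 and S2 do not mention an objective function. They show that, for any membership functions satisfying (M), every limit point of (8) is a fixed point of the iteration.

The inequality $C\le0$ in Lemma 1 expresses the cyclic monotonicity of $-w$, which by Rockafellar's theorem [10, Section 24] corresponds to the existence of a convex potential. This explains why the mean shift argument [3] leads to an estimate like (11). Working with the finite inequality makes it unnecessary to construct that potential.
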